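\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb,mathtools,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}{\LARGE Cubic regularization and trust-region subproblems\\[2pt] are tractable only in nearly Euclidean geometries}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\centerline{\bf Abstract}
We study the minimization of a quadratic function plus the cube of an arbitrary norm, together with the trust-region subproblem over an arbitrary convex body in $\R^n$. Both problems are easy in the Euclidean case, and we show that they can be easy only near this case.
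First, we prove that ellipsoidal norms are the only ones that never produce more than two local minimum values.
Then, we show that, if the unit ball or the trust region is at Banach--Mazur distance $D$ from the Euclidean ball, some instance has a number of local minimum values exponential in $D^{1/16}/\log n$.
Finally, we prove that both problems are NP-hard, under reductions with polynomial advice, for \emph{every} sequence of norms or trust regions with $D\ge n^\epsilon$. Under the non-uniform exponential time hypothesis, they have no polynomial-time algorithm as soon as $D$ outgrows every power of $\log n$, while tractable examples exist with $D$ of order $\sqrt{\log n}$.

\section{Introduction}\label{sec:intro}
We consider the optimization problem
\begin{equation}\label{cubic}
\min_{s\in\R^n}\ m(s):=c^Ts+\frac12 s^TQs+\frac13\sigma\,\nu(s)^3,
\end{equation}
where $n\ge2$, $c\in\R^n$, $Q$ is symmetric, $\sigma>0$ and $\nu$ is an arbitrary norm. Its trust-region counterpart is
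\begin{equation}\label{tr}
\min_{s\in K}\ c^Ts+\frac12 s^TQs,
\end{equation}
where $K$ is the unit ball of $\nu$. More generally, $K$ can be any convex body with the origin in its interior, and $\nu(s):=\min\{r\ge0: s\in rK\}$ is then its gauge. We write $\norm\cdot$ for the Euclidean and the spectral norm, $\B$ for the Euclidean unit ball and $\log$ for the logarithm in base $2$.

These problems define the steps of cubic regularization methods~\cite{griewank,np,cgt} and of trust-region methods~\cite{conn}. When $K=\B$, their non-convexity is harmless. Global minimizers are characterized by a semidefiniteness condition~\cite{cgt,conn}, at most one local minimizer is non-global~\cite{martinez,hsia}, and suitably initialized first-order methods find a global solution~\cite{carmon}. Moreover, Cristofari, Dehghan Niri and Lucidi~\cite{cdl} showed that every non-global stationary point of~\eqref{cubic} can be improved in closed form, and that $m$ has at most $2(k+1)$ stationary values, $k$ being the number of distinct negative eigenvalues of $Q$. So, a few runs of a local algorithm solve the problem globally. A change of variables extends these facts to ellipsoidal norms, that is, to $\nu(s)=\norm{Ms}$ with $M$ invertible.

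The outer methods do not need a Euclidean geometry. In particular, Gratton and Toint~\cite{gt} developed adaptive regularization for general norms, using optimality conditions for~\eqref{cubic} that are only necessary. One would like to fit the norm to the objective function, and it is therefore important to know which choices keep the subproblem globally solvable.

Negative answers are known for several specific bodies. Problem~\eqref{tr} is NP-hard for the cube, where it contains the maximum cut problem, for the simplex~\cite{ms,mk}, for the $\ell_p$ balls with $p>2$~\cite{grsw} and for the ball of the spectral norm~\cite{brs}. The closest general result that we know is due to Bhattiprolu, Lee and Naor~\cite{bln}, who connected the question with the geometry of Banach spaces. Under the small-set expansion hypothesis, they ruled out constant-factor approximation for symmetric bodies whose type-$2$ constant grows polynomially with $n$. This gives a larger gap than ours, but it relies on a less standard complexity assumption and leaves out many bodies that are far from every ellipsoid, the cube among them.

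Here we assume nothing about $K$ other than a lower bound on its Banach--Mazur distance from the ball,
\[
D(K):=\min\{D : x+\mathcal E\subseteq K\subseteq x+D\mathcal E \text{ for some $x\in\R^n$ and some ellipsoid } \mathcal E=-\mathcal E\}.
\]
By John's theorem~\cite{john}, $1\le D(K)\le n$. After characterizing the ellipsoidal norms, we prove that every body with large $D(K)$ has, up to a translation, a quadratic form whose near-minimizers reproduce the vertices of a cube of large dimension (Theorem~\ref{th:cube}). It follows that the linear bound of~\cite{cdl} gives way to an exponential number of local minimum values (Corollary~\ref{cor:count}). It also follows that the two subproblems are intractable whenever $D(K)$ outgrows every power of $\log n$ (Theorem~\ref{th:hard}), and a polylogarithmic threshold cannot be avoided (Remark~\ref{rem:sharp}).

Our tools come from the local theory of Banach spaces. We use Kwapie\'n's theorem~\cite{kwapien} and the concentration-and-net argument of Milman's proof of Dvoretzky's theorem (see~\cite{milman}). Starting from vectors that are extremal for a type-$p$ inequality, and controlling random sums by a martingale estimate, is the approach by which Pisier~\cite{pisier} found almost isometric copies of $\ell_p^d$. What we add is a choice of random covariance matrices that places the extrema of a nearly spherical section at the vertices of a cube, and a separate construction for very asymmetric bodies.

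Section~\ref{sec:properties} contains the geometric results and their consequences for local minimizers. In Section~\ref{sec:approx} we turn to the cost of approximating the global minimum. Section~\ref{sec:conclusions} closes with some open questions.

\section{Properties of local minimizers}\label{sec:properties}
We begin with some terminology and with the known results for the Euclidean norm. A \emph{local minimum value} is the objective value at a local minimizer. We indicate with $h(y):=\max_{s\in K}y^Ts$ the support function of $K$, and with $g_1,g_2,\dots$ and $\gamma_1,\gamma_2,\dots$ independent standard Gaussian variables. The letter $C$ stands for absolute constants, not necessarily equal.

\begin{definition}
The Minkowski asymmetry $A(K)$ is the least $A>0$ such that $-(K-x)\subseteq A(K-x)$ for some $x\in\R^n$. We say that $K$ is centered if this minimum is attained with $x=0$.
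\end{definition}

Every convex body has a centered translate, and $1\le A(K)\le D(K)$. A centered body contains $(K-K)/(A(K)+1)$ by convexity, so the origin is in its interior. The unit ball of a norm is centered, with $A(K)=1$.

\begin{theorem}[\cite{cdl,hsia}]\label{th:euclid}
Let $\nu=\norm\cdot$. Then $m$ takes at most $2(k+1)$ values at stationary points, where $k$ is the number of distinct negative eigenvalues of $Q$, and it has at most one local minimizer that is not global.
\end{theorem}

In the remainder of this section we show that
\begin{enumerate}[(i)]
\item the second property fails for every norm that is not ellipsoidal;
\item the first property fails by an exponential margin for every centered body with large $D(K)$.
\end{enumerate}
In both cases, ties between local minimum values are broken by the following observation.

\begin{lemma}\label{lem:ties}
Let $\theta_1,\dots,\theta_r$ be concave functions on a non-empty open convex set. If at every point they admit pairwise different supergradients, then at some point they take pairwise different values.
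\end{lemma}

\begin{proof}
Concave functions are differentiable almost everywhere. Take a point where all the $\theta_i$ are differentiable, and a direction along which their derivatives are pairwise different. Any sufficiently short step in that direction gives the result.
\end{proof}

\begin{theorem}\label{th:rigid}
A norm $\nu$ is ellipsoidal if and only if every instance of problem~\eqref{cubic} has at most two local minimum values. For any other norm, some instance has at least four.
\end{theorem}

\begin{proof}
For ellipsoidal norms we apply Theorem~\ref{th:euclid}. Otherwise, the dual norm $h$ violates the parallelogram law at two independent vectors. Let them be the rows of $L\in\R^{2\times n}$. The symmetric planar body $LK$ has support function $h(L^T\cdot)$, so it is not an ellipse. Changing coordinates in the plane, we can assume that the ellipse of least area containing $LK$ is the unit disc. By~\cite{john}, $LK$ contains two independent unit vectors $a$ and $b$. It also misses some unit vector $z=t_1a+t_2b$, where necessarily $t_1t_2\ne0$.

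Put $z':=t_1a-t_2b$. In the basis $(z,z')$, the points $\pm a,\pm b$ lie in four different open quadrants. Let $\ell(x)$ be the first coordinate of $x$ in this basis, and let $P(x):=\norm x^2+\epsilon\,\ell(x)^2$. For small $\epsilon>0$, we have $P\le1$ on the intersection of $LK$ with the two axes, while $P>1$ at $\pm a,\pm b$. Consequently, the function
\[
-\frac12P(Ls)+\frac13\nu(s)^3
\]
is at least $-1/6$ when $Ls$ is on an axis, and is smaller than $-1/6$ somewhere in the preimage of each quadrant.

Now add the term $\zeta^TLs$, and let $\theta_i(\zeta)$ be the minimum over the preimage of the $i$th closed quadrant. By coercivity, for all small $\zeta$ this minimum is attained at a point $s_i$ with $Ls_i$ in the open quadrant. So, $s_i$ is a local minimizer. Since $\theta_i$ is concave with supergradient $Ls_i$, Lemma~\ref{lem:ties} completes the proof.
\end{proof}

For the second point, we first need to know why a body can be far from an ellipsoid. Let
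\[
N:=n^2,\qquad \frac1p:=\frac12+\frac1{4\log n},
\]
so that $4/3\le p<2$. For $\mu\in\{\nu,h\}$, we define the norm $\abs y_\mu:=\max\{\mu(y),\mu(-y)\}$ and the constant
\begin{equation}\label{defT}
T(\mu):=\max\Bigl\{\E\,\mu\Bigl(\sum_{i=1}^N g_iy_i\Bigr) : y_i\in\R^n,\ \sum_{i=1}^N\abs{y_i}_\mu^p=1\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:three}
If $K$ is centered, then $D(K)\le C\,A(K)^2\,T(\nu)\,T(h)$.
\end{lemma}

\begin{proof}
For a normed space $X=(\R^n,\norm\cdot_X)$, let $t(X)$ be the supremum of $\E\norm{\sum_i g_iy_i}_X$ over all finite families with $\sum_i\norm{y_i}_X^2\le1$. We use Kwapie\'n's theorem in the following form: the unit ball of $X$ lies between $\mathcal E$ and $C\,t(X)\,t(X^*)\,\mathcal E$ for some ellipsoid $\mathcal E=-\mathcal E$. This follows from the usual bound by the product of the type-$2$ and cotype-$2$ constants of $X$, since the latter is at most the type-$2$ constant of $X^*$, and type-$2$ constants are at most $C\,t(\cdot)$; see~\cite{kwapien,tomczak}.

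The law of $\sum_i g_iy_i$ depends only on $\sum_i y_iy_i^T$, which belongs to the convex hull of $\{yy^T:\norm y_X\le1\}$. By Carath\'eodory's theorem, families of $n(n+1)/2+1\le N$ vectors suffice in the definition of $t(X)$. For them, $(\sum_i\norm{y_i}_X^p)^{1/p}\le N^{1/p-1/2}=\sqrt2$. The same holds for $X^*$.

Let $A:=A(K)$ and $\norm\cdot_X:=\abs\cdot_\nu$, whose unit ball is $K_0:=K\cap(-K)$. Since $K$ is centered, $K_0\subseteq K\subseteq AK_0$, and then $D(K)\le CA\,t(X)\,t(X^*)$. A symmetric random vector $Y$ satisfies $\E\,\nu(Y)\ge\frac12\E\norm Y_X$, which gives $t(X)\le2\sqrt2\,T(\nu)$. Finally, $\norm\cdot_{X^*}\le h\le\abs\cdot_h\le A\norm\cdot_{X^*}$, which gives $t(X^*)\le\sqrt2\,A\,T(h)$.
\end{proof}

Fix $\mu\in\{\nu,h\}$, write $T:=T(\mu)$, and let $y_1,\dots,y_N$ attain the maximum in~\eqref{defT}. The next lemma says that random fluctuations in the variances of the $g_i$ lower the expectation in~\eqref{defT} by a definite amount. Denoting by $[u]$ the projection of $u\in\R$ onto $[-1,1]$, we define
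\[
F(w):=\frac1T\,\E\,\mu\Bigl(\sum_{i=1}^N w_ig_iy_i\Bigr),\qquad
\Psi(t):=\E\,F\Bigl(\sqrt{1+[\sqrt t\,\gamma_1]},\dots,\sqrt{1+[\sqrt t\,\gamma_N]}\Bigr).
\]
The function $F$ is a seminorm on $\R^N$, and $\Psi$ is continuous. With $\pi_i:=\abs{y_i}_\mu^p$, we have $\sum_i\pi_i=1$ and, by~\eqref{defT},
\begin{equation}\label{Fbound}
F(w)\le\Bigl(\sum_{i=1}^N\pi_i\abs{w_i}^p\Bigr)^{1/p},\qquad\text{with equality at } w=(1,\dots,1).
\end{equation}

\begin{lemma}\label{lem:psi}
Let $\beta:=1/(96\log n)$. Then $1-t/2\le\Psi(t)\le1-\beta t$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Let $u:=[\sqrt t\,\gamma_1]$. We have $\E u=0$ and $t/2\le\E u^2\le t$, because $\E\min\{\gamma_1^2,1\}>1/2$. With $r:=p/2$, Taylor's theorem gives $(1+u)^r\le1+ru-r(1-r)u^2/8$ on $[-1,1]$. From~\eqref{Fbound} and Jensen's inequality, we get
\[
\Psi(t)\le\bigl(\E(1+u)^r\bigr)^{1/p}\le1-\frac{r(1-r)t}{16p}=1-\frac{(1-r)t}{32}.
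\]
The upper bound follows, since $1-r=p/(4\log n)\ge1/(3\log n)$.

By~\eqref{Fbound}, a subgradient of $F$ at $(1,\dots,1)$ is also a subgradient of the right-hand side of~\eqref{Fbound}, which is differentiable there with gradient $\pi$. Hence $F(w)\ge\sum_i\pi_iw_i$ for all $w$. Using $\sqrt{1+u}\ge1+u/2-u^2/2$, we obtain the lower bound.
\end{proof}

For an integer $d\ge2$, let $V:=\{-1,1\}^d$ and
\[
\Delta(x):=\norm x^2-\frac1d\Bigl(\sum_{j=1}^d\abs{x_j}\Bigr)^2=\min_{t\in\R}\sum_{j=1}^d(\abs{x_j}-t)^2,\qquad x\in\R^d.
\]
This is the squared distance from $x$ to the union of the lines spanned by the vectors of $V$. We now construct two sections of $\mu$ that, up to a small error, are respectively smallest and largest along these lines.

\begin{proposition}\label{prop:sections}
There is an absolute constant $\Lambda_0$ with the following property. Let $\Lambda\ge\max\{d,\Lambda_0\}$, assume that $T(\mu)\ge\Lambda^4$, and put
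\[
\delta:=\Lambda^{-3},\qquad\alpha:=\frac1{10^6\,d\,\Lambda\log^2n}.
\]
Then there exist $U_+,U_-\in\R^{n\times d}$ such that, for every unit vector $z\in\R^d$,
\begin{equation}\label{sections}
\mu(U_+z)\ge1+\alpha\Delta(z)-\delta,\qquad \mu(U_-z)\le1-\alpha\Delta(z)+\delta,
\end{equation}
and $\abs{\mu(U_\pm v/\sqrt d)-1}\le\delta$ for every $v\in V$.
\end{proposition}

\begin{proof}
Let $\tau:=1/(40\Lambda)$. Let $G$ be a symmetric $d\times d$ random matrix with jointly Gaussian entries of mean zero, and assume that the variance $t(z)$ of $z^TGz$ is at most $\tau$ for every unit vector $z$. We first show that some $U\in\R^{n\times d}$ satisfies
\begin{equation}\label{shape}
\abs{\mu(Uz)-\Psi(t(z))}\le\delta/2\qquad\text{for every unit vector } z.
\end{equation}

The unit sphere has a $1/4$-net of at most $9^d$ points, and $\norm G$ is at most twice the maximum of $\abs{z^TGz}$ over this net. Thus,
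\[
\Pr(\norm G>1)\le2\cdot9^de^{-1/(8\tau)}\le e^{-2\Lambda}.
\]
Take independent copies $G_1,\dots,G_N$ of $G$. Put $\Sigma_i:=I+G_i$ if $\norm{G_i}\le1$, and $\Sigma_i:=I$ otherwise. Given these matrices, draw independent Gaussian vectors $a_i\in\R^d$ with mean zero and covariance $\Sigma_i$, and set
\[
U:=\frac1T\sum_{i=1}^Ny_ia_i^T.
\]

Fix a unit vector $z$. Conditioning on the $G_i$, we get $\E\,\mu(Uz)=\E F(w)$, where $w_i:=(z^T\Sigma_iz)^{1/2}$. On the other hand, $\Psi(t(z))=\E F(w')$, where $w_i':=(1+[z^TG_iz])^{1/2}$. We have $w_i=w_i'$ if $\norm{G_i}\le1$, and $\abs{w_i-w_i'}\le1$ in any case. From~\eqref{Fbound} and $p<2$, it follows that
\begin{equation}\label{mean}
\abs{\E\,\mu(Uz)-\Psi(t(z))}\le\E F(w-w')\le\Bigl(\sum_{i=1}^N\pi_i\,\E(w_i-w_i')^2\Bigr)^{1/2}\le e^{-\Lambda}.
\end{equation}

Next, we bound the fluctuations of $Y:=T\mu(Uz)=\mu(\sum_i\xi_iy_i)$, where $\xi_i:=a_i^Tz$. The $\xi_i$ are independent and symmetric, and $\E e^{\lambda\xi_i}\le e^{\lambda^2}$ for all $\lambda\in\R$, because $z^T\Sigma_iz\le2$. For fixed $\xi_1,\dots,\xi_{i-1}$, the function $\varphi(\xi_i):=\E(Y\mid\xi_1,\dots,\xi_i)$ is Lipschitz continuous with constant $\abs{y_i}_\mu$. If $\xi_i'$ is an independent copy of $\xi_i$, then Jensen's inequality and symmetry give
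\[
\E e^{\lambda(\varphi(\xi_i)-\E\varphi(\xi_i))}\le\E\cosh\bigl(\lambda(\varphi(\xi_i)-\varphi(\xi_i'))\bigr)\le\E\cosh\bigl(\lambda\abs{y_i}_\mu(\xi_i-\xi_i')\bigr)\le e^{2\lambda^2\abs{y_i}_\mu^2}.
\]
Since $\sum_i\abs{y_i}_\mu^2\le1$, successive conditioning yields $\E e^{\lambda(Y-\E Y)}\le e^{2\lambda^2}$, and then $\Pr(\abs{Y-\E Y}>u)\le2e^{-u^2/8}$ for $u>0$. Taking $u=T\delta/10\ge\Lambda/10$, we obtain
\[
\Pr\bigl(\abs{\mu(Uz)-\E\,\mu(Uz)}>\delta/10\bigr)\le2e^{-\Lambda^2/800}.
\]

The sphere has a $\delta/20$-net of at most $(41\Lambda^3)^\Lambda$ points. If $\Lambda_0$ is large enough, then $e^{-\Lambda}\le\delta/10$ and some realization of $U$ has deviation at most $\delta/10$ at every point of this net. By~\eqref{mean} and Lemma~\ref{lem:psi}, the maximum $M$ of $\mu(Uz)$ over the sphere then satisfies $M\le1+\delta/5+M\delta/20$, so that $M\le2$. The functions $\mu(Uz)$ and $\E\,\mu(Uz)$ are sublinear in $z$ and bounded by $2\norm z$, hence they are $2$-Lipschitz. The left-hand side of~\eqref{shape} is therefore at most $\delta/10+4\delta/20+\delta/10$, and~\eqref{shape} is proved.

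It remains to choose $G$. For a unit vector $z$, let
\[
H(z):=\sum_{j=1}^d\Bigl(z_j^2-\frac1d\Bigr)^2=\sum_{j=1}^dz_j^4-\frac1d.
\]
We have $H\le1$, and $H(v/\sqrt d)=0$ for $v\in V$. Moreover, $H(z)\ge\frac1d\sum_j(\abs{z_j}-d^{-1/2})^2\ge\Delta(z)/d$. We also note that $\beta^2\tau/2\ge\alpha d$.
\begin{enumerate}[(i)]
\item Let $G$ be diagonal, with entries $\sqrt\tau\,(\gamma_j-\frac1d\sum_{l=1}^d\gamma_l)$. Then $t(z)=\tau H(z)$. By Lemma~\ref{lem:psi}, $\Psi(t(z))\le1-\beta\tau H(z)\le1-\alpha\Delta(z)$, and $\Psi(0)=1$. So, $U_-:=U$ has the required properties.
\item Let $t_0$ minimize $\Psi(t)+\beta t/2$ over $[0,\tau]$. By Lemma~\ref{lem:psi},
\[
1-\frac{t_0}2\le\Psi(t_0)\le\Psi(\tau)+\frac{\beta\tau}2\le1-\frac{\beta\tau}2,
\]
so that $t_0\ge\beta\tau$ and $1/2\le\Psi(t_0)\le1$. Let $G$ have zero diagonal and independent entries of variance $t_0d/(2(d-1))$ above the diagonal. Then
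\[
t(z)=t_0\,\frac{1-\sum_jz_j^4}{1-1/d}=t_0\Bigl(1-\frac d{d-1}H(z)\Bigr)\in[0,t_0].
\]
From the definition of $t_0$, we get
\[
\Psi(t(z))\ge\Psi(t_0)+\frac\beta2\bigl(t_0-t(z)\bigr)\ge\Psi(t_0)+\frac{\beta^2\tau}2H(z)\ge\Psi(t_0)+\alpha\Delta(z),
\]
while $t(v/\sqrt d)=t_0$ for $v\in V$. So, $U_+:=U/\Psi(t_0)$ has the required properties.\qedhere
\end{enumerate}
\end{proof}

We can now prove the main geometric result.

\begin{theorem}\label{th:cube}
There is an absolute constant $C$ such that the following holds. Let $K$ be centered, let $d\ge2$ and $\eta\in(0,1)$, and assume that
\[
D(K)\ge C\Bigl(\frac{d\log n}\eta\Bigr)^{16}.
\]
Then there exist $L\in\R^{d\times n}$ and a function $q_0(s)=\omega+s^TQ_0s$, with $\omega\ge0$ and $Q_0$ symmetric, such that
\begin{enumerate}[(a)]
\item $q_0(s)\ge\Delta(Ls)-\eta$ for all $s\in K$;
\item for every $v\in V$, some $s_v\in K$ satisfies $\norm{Ls_v-v}\le\eta$ and $q_0(s_v)\le\eta$;
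\item $Q_0$ is positive semidefinite on a subspace of $\ker L$ of dimension at least $n-2d$.
\end{enumerate}
Given $R$ with $R^{-1}\B\subseteq K\subseteq R\,\B$, we can also require $\omega$, $\norm{Q_0}$ and $\norm L$ to be at most $(nR)^C$.
\end{theorem}

\begin{proof}
Fix such an $R$. Enlarging $C$, we can assume that $\eta\le\min\{10^{-7},1/\Lambda_0\}$. Put $\Lambda:=(d\log n)/\eta$, so that $\max\{d,\Lambda_0\}\le\Lambda\le D(K)\le n$. By Lemma~\ref{lem:three}, one of $T(\nu)$, $T(h)$ and $A(K)$ is at least $\Lambda^4$. We examine the three cases, with $\delta$ and $\alpha$ as in Proposition~\ref{prop:sections}. We will use the inequalities
\begin{equation}\label{params}
5d\delta\le\eta^2,\qquad\frac{5d\delta}{2\alpha}=\frac52\,10^6\eta^2\le\eta.
\end{equation}
\begin{enumerate}[(i)]
\item $T(\nu)\ge\Lambda^4$. Let $U:=U_+$ be given by Proposition~\ref{prop:sections} for $\mu=\nu$. Squaring~\eqref{sections} and using homogeneity, we get
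\[
\nu(Ux)^2\ge(1-2\delta)\norm x^2+2\alpha\Delta(x),\qquad x\in\R^d.
\]
In particular, $U$ is injective and its pseudoinverse $L_0$ satisfies $\norm{L_0}\le2R$. Let $\Pi:=I-UL_0$, which is an orthogonal projection. For $s\in K$, we have $\nu(UL_0s)\le\nu(s)+\nu(-\Pi s)\le1+R\norm{\Pi s}$, and then $\nu(UL_0s)^2\le1+\delta+2R^2\norm{\Pi s}^2/\delta$. Consequently,
\begin{equation}\label{qtilde}
2\alpha\Delta(L_0s)\le\tilde q(s):=1+\delta-(1-2\delta)\norm{L_0s}^2+\frac{2R^2}\delta\norm{\Pi s}^2,\qquad s\in K.
\end{equation}
We set $L:=\sqrt d\,L_0$ and $q_0:=d\,\tilde q/(2\alpha)$. Then (a) holds, and (c) holds with the subspace $\ker L$. The point $s_v:=Uv/((1+\delta)\sqrt d)$ belongs to $K$ and satisfies $\Pi s_v=0$ and $Ls_v=v/(1+\delta)$. So, $\norm{Ls_v-v}^2\le d\delta^2$ and $\tilde q(s_v)\le1+\delta-(1-2\delta)^2\le5\delta$, and (b) follows from~\eqref{params}.

\item $T(h)\ge\Lambda^4$. Let $U:=U_-$ be given by Proposition~\ref{prop:sections} for $\mu=h$, and put $L_0:=U^T$, so that $\norm{L_0}\le2R$. Let $s\in K$ with $x:=L_0s\ne0$, and put $z:=x/\norm x$ and $u:=\alpha\Delta(z)-\delta$. We have
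\[
\norm x=(Uz)^Ts\le h(Uz)\le1-u.
\]
Therefore $(1+2u)\norm x^2\le(1+u)^2(1-u)^2\le1$, and~\eqref{qtilde} holds with $\Pi:=0$. Defining $L$ and $q_0$ as in case~(i), we obtain (a) and (c). For $v\in V$, put $z:=v/\sqrt d$ and let $s_v$ maximize $(Uz)^Ts$ over $K$. The point $x:=L_0s_v$ satisfies $1-\delta\le z^Tx\le\norm x\le1+\delta$. Hence $\norm{x-z}^2\le5\delta$ and $\tilde q(s_v)\le5\delta$, and (b) follows from~\eqref{params}.

\item $A:=A(K)\ge\Lambda^4$. In particular, $A\ge72d^3/\eta$. On the compact set $\mathcal S:=\{f:h(f)=1\}$ we have $h(-f)\le A$. Let $\mathcal F\subseteq\mathcal S$ be the set where equality holds. We first verify the usual optimality condition for a containment problem, namely, that the origin is in the convex hull of $\mathcal F$. Otherwise, some $y$ satisfies $f^Ty>0$ on $\mathcal F$. By compactness, there are $t>0$ and $A'\in(0,A)$ with $h(-f)\le A'+tf^Ty$ on $\mathcal S$. This means that $-K\subseteq A'K+ty$, that is, $-(K-x)\subseteq A'(K-x)$ for $x=-ty/(1+A')$, against the definition of $A$.

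So, there is a random vector $f$, taking finitely many values in $\mathcal F$, with $\E f=0$. For each fixed $x\in K$, the variable $1-f^Tx$ is non-negative with mean $1$, and then $\E\abs{f^Tx}\le2$. To each value of $f$ we assign a point $x(f)\in K$ with $f^Tx(f)=-A$. Take independent copies $f_1,\dots,f_{2d}$, and put $x^j:=x(f_j)$ and $\ell_i(s):=-f_i^Ts/A$. Since $\E\abs{\ell_i(x^j)}\le2/A$ for $i\ne j$, some realization satisfies
\[
-\frac1A\le\ell_i\le1\ \text{ on } K,\qquad\ell_i(x^i)=1,\qquad\sum_{i\ne j}\abs{\ell_i(x^j)}\le\rho:=\frac{8d^2}A.
\]
Define $u,w\in\R^d$ as linear functions of $s$ by $u_j:=d\,\ell_j(s)$ and $w_j:=d\,\ell_{d+j}(s)$. Let $J$ be the orthogonal projection onto the vectors whose entries sum to zero, and set
\[
Ls:=u-w,\qquad q_0(s):=2\norm{J(u+w)}^2+8u^Tw.
\]
Here $\omega=0$, and (c) holds with the common kernel of the $\ell_i$.

With entrywise operations, $\abs{u-w}=u+w-2\min\{u,w\}$. For $s\in K$, the entries of $u$ and $w$ lie in $[-d/A,d]$, so that $\min\{u_j,w_j\}^2\le u_jw_j+2d^2/A$. We can thus write
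\[
\Delta(Ls)=\bigl\|J\abs{u-w}\bigr\|^2\le2\norm{J(u+w)}^2+8\norm{\min\{u,w\}}^2\le q_0(s)+\frac{16d^3}A,
\]
which gives (a). For $v\in V$, select $x^j$ if $v_j=1$ and $x^{d+j}$ if $v_j=-1$, and let $s_v\in K$ be the average of the $d$ selected points. At $s_v$, the pair $(u,w)$ is within $\ell_1$-distance $\rho$ of $(\max\{v,0\},\max\{-v,0\})$. Hence $\norm{Ls_v-v}\le\rho$ and $q_0(s_v)\le2\rho^2+8(\rho+\rho^2)\le18\rho\le\eta$, which gives (b).
\end{enumerate}
The last assertion follows from the above formulas, since $d\le\Lambda\le n$, $\norm{L_0}\le2R$ and $\norm{f_i}\le R$.
\end{proof}

The next corollary is the announced counterpart of the bound $2(k+1)$ in Theorem~\ref{th:euclid}.

\begin{corollary}\label{cor:count}
There is an absolute constant $C$ such that, if $K$ is centered, $d\ge2$ and $D(K)\ge C(d\log n)^{16}$, then some $Q$ with at most $2d$ negative eigenvalues has the following property. For $c=0$ and any $\sigma>0$, each of problems~\eqref{cubic} and~\eqref{tr} has at least $2^{d-1}$ distinct local minimum values.
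\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:cube} with $\eta=1/8$. For a symmetric matrix $Z$ with $\frac12I\prec Z\prec I$, put $Q:=Q_0-L^TZL/d$ and $q(s):=\omega+s^TQs$. By (c), $Q$ has at most $2d$ negative eigenvalues. For $v\in V$, let $\Omega_v$ be the cone where $v_j(Ls)_j\ge0$ for all $j$, and let $\theta_v(Z)$ be the minimum of $q$ over $K\cap\Omega_v$, attained at $\bar s_v$.

If $s\in K$ and $x=Ls$ has a zero entry, then $\Delta(x)\ge\norm x^2/d$ by the Cauchy--Schwarz inequality, and (a) gives $q(s)\ge-\eta$. On the other hand, (b) gives $s_v\in\Omega_v$ and $q(s_v)\le\eta-(1-\eta)^2/2<-\eta$. So, $L\bar s_v$ has no zero entry, $\bar s_v$ is in the interior of $\Omega_v$, and $\lambda_v:=\omega-\theta_v(Z)$ is positive. Thus, $\bar s_v$ is a local minimizer of~\eqref{tr} with value $-\lambda_v/2$. By homogeneity, on $\Omega_v$ we have
\[
m(s)\ge-\frac12\lambda_v\nu(s)^2+\frac13\sigma\nu(s)^3\ge-\frac{\lambda_v^3}{6\sigma^2},
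\]
with equality at $\lambda_v\bar s_v/\sigma$, which is then a local minimizer of~\eqref{cubic}.

Finally, $\theta_v$ is concave in $Z$, with supergradient $-(L\bar s_v)(L\bar s_v)^T/d$. The $2^{d-1}$ supergradients with $v_1=1$ have pairwise different sign patterns. By Lemma~\ref{lem:ties}, the corresponding numbers $\lambda_v$ are pairwise different for some $Z$.
\end{proof}

\begin{remark}
For norms, $A(K)=1$ in Lemma~\ref{lem:three}, and the exponent $16$ can be replaced by $8$ in Theorem~\ref{th:cube} and Corollary~\ref{cor:count}. For problem~\eqref{tr}, a translation of $K$ only changes the linear term. So, the bound of Corollary~\ref{cor:count} holds for it without centering, with a suitable $c$.
\end{remark}

\section{Extension to approximate global minimization}\label{sec:approx}
Many local minimum values defeat a counting argument, but they do not exclude an efficient algorithm. In this section we exclude it, under standard complexity assumptions, and then we discuss how far the result can be improved.

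Let $\{K_n\}$ be a fixed sequence of convex bodies $K_n\subseteq\R^n$, scaled so that
\begin{equation}\label{scaling}
n^{-b}\,\B\subseteq K_n\subseteq n^b\,\B
\end{equation}
for some constant $b$. We adopt a weak notion of tractability, which makes the negative result stronger.

\begin{definition}
Problem~\eqref{cubic} with $\sigma=1$, or problem~\eqref{tr}, is tractable for $\{K_n\}$ if some algorithm, given $n$ and rational $c$ and $Q$, returns its optimal value within an absolute error of $10^{-3}$, in time polynomial in $n$ and in the largest absolute value of the numerators and denominators of the data.
\end{definition}

\begin{theorem}\label{th:hard}
Let $\{K_n\}$ satisfy~\eqref{scaling}. Assume that problem~\eqref{tr} is tractable, or that the $K_n$ are centered (for instance, unit balls of norms) and problem~\eqref{cubic} is tractable.
\begin{enumerate}[(a)]
\item If $D(K_n)\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
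\item If $\log D(K_n)/\log\log n\to\infty$, then, for every $\epsilon>0$, every problem in $\mathrm{NP}$ has circuits of size $2^{O(l^\epsilon)}$ on inputs of length $l$.
\end{enumerate}
\end{theorem}

\begin{proof}
First, we assume that the $K_n$ are centered. It is NP-complete to decide whether a graph of maximum degree $3$, with $d\ge2$ vertices and $e$ edges, has a cut of size at least $j$, where $1\le j\le e$~\cite{yannakakis}. Let $W$ be the adjacency matrix, and put
\[
S:=W-\frac{2e-4j+1/2}d\,I.
\]
Then $\norm S\le6$. The cut defined by $v\in V$ has size $(2e-v^TWv)/4$. So, if the answer is yes, $v^TSv\le-1/2$ for some $v\in V$, and if it is no, $v^TSv\ge1/2$ for all $v\in V$.

Let $\eta:=1/(1000d)$, and let $n$ satisfy
\begin{equation}\label{choose_n}
D(K_n)\ge C(1000\,d^2\log n)^{16},
\end{equation}
with $C$ as in Theorem~\ref{th:cube}. That theorem provides $L$, $\omega$ and $Q_0$, which do not depend on the graph or on $j$. We define
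\[
Q:=75d\,Q_0+L^TSL,\qquad q(s):=75d\,\omega+s^TQs=75d\,q_0(s)+(Ls)^TS(Ls),
\]
and we distinguish the two answers.
\begin{enumerate}[(i)]
\item The answer is no. Any $x\in\R^d$ can be written as $x=tv+y$, with $t\ge0$, $v\in V$ and $\norm y^2=\Delta(x)$. Then
\[
x^TSx\ge\frac{t^2}2-12\,t\sqrt d\,\norm y-6\norm y^2\ge-(72d+6)\norm y^2\ge-75d\,\Delta(x).
\]
By Theorem~\ref{th:cube}(a), $q(s)\ge-75d\eta=-0.075$ for all $s\in K_n$.
\item The answer is yes. For $v$ with $v^TSv\le-1/2$, Theorem~\ref{th:cube}(b) gives
\[
q(s_v)\le75d\eta-\frac12+12\sqrt d\,\eta+6\eta^2\le-\frac12+90d\eta=-0.41.
\]
\end{enumerate}

Let $\lambda:=\max_{s\in K_n}(-s^TQs)\ge0$. By~\eqref{scaling} and Theorem~\ref{th:cube}, the quantities $d$, $\omega$, $\norm{Q_0}$ and $\norm L$ are polynomially bounded in $n$. We can therefore round the entries of $Q_0$ and $L$ to multiples of a fixed negative power of $n$, changing $\lambda$ by at most $0.01$ for every $S$ with $\norm S\le6$. Let $\kappa$ be a multiple of $0.01$ in $[75d\omega+0.09,\,75d\omega+0.1]$. After rounding,
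\[
\lambda\le\kappa\ \text{ if the answer is no},\qquad\lambda\ge\kappa+0.3\ \text{ if the answer is yes}.
\]
For $c=0$ and $\sigma=1$, the optimal values of~\eqref{tr} and~\eqref{cubic} are $-\lambda/2$ and $-\lambda^3/6$. In both problems, the two answers are separated by a gap of at least $0.3^3/6>2\cdot10^{-3}$. The numerators and denominators of $Q$ are polynomially bounded in $n$. Hard-wiring $\kappa$ and the rounded $Q_0$ and $L$, we obtain a circuit of size polynomial in $n$ that solves the cut problem on $d$ vertices.

If $K_n$ is not centered, let $K_n-x_n$ be a centered translate. It contains $(K_n-K_n)/(n+1)$, so it satisfies~\eqref{scaling} with $b+1$ in place of $b$. We apply the construction to this translate and minimize $\frac12(s-x_n)^TQ(s-x_n)$ over $K_n$. Up to a known constant, this is an instance of~\eqref{tr}. The vector $x_n$ is rounded and hard-wired as well. Polynomial precision changes the optimal value by at most $0.01$, while the gap for~\eqref{tr} is $0.15$.

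To conclude, in case~(a) condition~\eqref{choose_n} holds for some $n$ polynomial in $d$. In case~(b), for every $\epsilon>0$ it holds with $n=\lceil2^{d^\epsilon}\rceil$ for all large $d$. Both statements follow from the NP-completeness of the cut problem.
\end{proof}

The conclusion of (a) implies the collapse of the polynomial hierarchy~\cite{kl}, and that of (b) contradicts the non-uniform version of the exponential time hypothesis~\cite{ip}. Circuits appear because the sequence $\{K_n\}$ is arbitrary and need not even be computable. The reduction uses the body only through polynomially many bits of advice.

\begin{remark}\label{rem:sharp}
In Theorem~\ref{th:hard}(b), the assumption $D(K_n)\to\infty$ would not suffice to exclude tractability. For $d:=\lfloor\log n\rfloor$, let
\[
K_n:=\{s\in\R^n:\norm s^2\le d,\ \abs{s_1}\le1,\dots,\abs{s_d}\le1\}.
\]
This symmetric body has a $d$-dimensional cube as a central section, so $D(K_n)\ge\sqrt d$. Bienstock and Michalka~\cite{bm} minimize a quadratic function over the intersection of a ball and a polyhedron in time polynomial in the size of the data, in the number of digits required and in the number of faces that meet the ball. Here there are at most $3^d\le n^2$ faces, so~\eqref{tr} is tractable. Problem~\eqref{cubic} is tractable too: we solve~\eqref{tr} over $rK_n$ for $r$ in a grid of polynomial size, add $r^3/3$ and keep the best value.
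\end{remark}

\begin{remark}
The reduction also excludes an analogue of the Euclidean certificate of global optimality. Let the $K_n$ be centered, with $D(K_n)\ge n^\epsilon$. Suppose that bounds of the form $\min m\ge t$ have certificates of polynomial size, verifiable in polynomial time, whenever $\min m\ge t+10^{-3}$. Then the negative instances of the cut problem have such certificates given the advice, and $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
\end{remark}

\begin{remark}
A norm with small $D=D(K)$ offers a limited advantage over an ellipsoidal one. If $\norm{Ms}\le\nu(s)\le D\norm{Ms}$, replacing $\nu(s)$ with $D\norm{Ms}$ in~\eqref{cubic} gives a model $\tilde m\ge m$ to which the Euclidean theory applies. A global minimizer $s^*$ of $m$ satisfies $c^Ts^*\le0$, and then $\tilde m(D^{-3}s^*)\le D^{-6}m(s^*)$. So, minimizing $\tilde m$ achieves at least a fraction $D^{-6}$ of the optimal decrease of $m$.
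\end{remark}

We stress that, in all our results, the norm is fixed and $Q$ is arbitrary. They do not apply to methods that rebuild the norm from the eigenvectors of $Q$ in order to obtain a separable model, as in~\cite{mr}. Moreover, we have shown that closeness to an ellipsoid is necessary for tractability, and we do not claim that it is sufficient.

\section{Conclusions}\label{sec:conclusions}
We have shown that the good behavior of the cubic regularization and trust-region subproblems depends on the Euclidean geometry. Only ellipsoidal norms guarantee at most two local minimum values. Every norm or trust region at distance $D$ from the ellipsoids admits instances with a number of local minimum values exponential in $D^{1/16}/\log n$. Under the non-uniform exponential time hypothesis, no polynomial-time global method exists once $D$ outgrows every power of $\log n$.

We have not tried to optimize the exponents. The cube and the example of Remark~\ref{rem:sharp} suggest that, for norms, the number of local minimum values may always be exponential in $D^2$. It also remains open whether, for every sequence of bodies with $D\ge n^\epsilon$, the optimal value is NP-hard to approximate within some constant factor.

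\end{document}
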